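# Path Voting Is Optimal for Joint Alignment with Off-by-One Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ hidden labels in $\mathbb Z_k$ and an oracle that reports the difference of two labels correctly with probability $1-q$, and off by $\pm1$ otherwise. Mitzenmacher and Tsourakakis estimate a difference by adding the answers along paths and letting the paths vote. We ask whether another method can learn something from fewer random queries. For every $k\ge4$ and $q\le 1/2$ the answer is no. Let $\lambda=1-q+q\cos(2\pi/k)$. A polynomial time vote among paths beats a random guess with $(1+\epsilon)n/(2\lambda^2)$ queries, and no estimator does so with $n/(2\lambda^2)$. Below this threshold, all the answers together carry, to first order, only the information of one shortest path. Our main tool is a sharp inequality: a step of the lazy random walk on the $k$-cycle contracts relative entropy by the factor $\lambda^2$. It also shows that the Kesten–Stigum bound is tight for this noise on every tree.

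## 1 Introduction

In joint alignment we must recover labels $g(1),\dots,g(n)\in\mathbb Z_k$, up to a common offset, from noisy measurements of their differences. The labels may be the orientations of $n$ images of one object [9]. Mitzenmacher and Tsourakakis [21] proposed to query random pairs, add up the answers along many paths from $x$ to $y$, and let these sums vote on $g(x)-g(y)$. The vote discards much of the data. It ignores how the paths overlap, and it makes no use of the fact that large errors never occur. We study whether this matters when queries are scarce.

**Model.** We use the oracle of [21]. Fix $k\ge4$ and $0<q\le\frac12$. A query $(x,y)$ returns

$$\tilde f(x,y)=g(x)-g(y)+\eta_{xy} \bmod k,$$

and $\tilde f(y,x)=-\tilde f(x,y)$. The errors on different pairs are independent, with law $\mu(0)=1-q$, $\mu(\pm1)=q/2$. The labels are independent and uniform. The queried pairs form a random graph $G\sim G(n,d/n)$, where $d>0$ is a constant, so there are about $dn/2$ queries. We write $Y$ for $G$ together with the answers. We fix two items $x\ne y$ and put $\Delta=g(x)-g(y)$.

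> **Problem 1.** When there are too few queries for a vote among paths to say anything about $\Delta$, can some other estimator succeed? How much do the answers reveal beyond the path sums?

Set

$$\lambda=1-q+q\cos(2\pi/k),\qquad \kappa=d\lambda^2 .$$

Let $D(\nu)$ be the Kullback–Leibler divergence of a distribution $\nu$ from the uniform one. Let $D_\ell=D(\mu^{*\ell})$, which is the information that a single path of length $\ell$ carries about $\Delta$. Let $\mathbf P_n$ be the law of $Y$, and let $\mathbf Q_n$ be its law when the answers are replaced by independent uniform ones. Our main result is the following.

**Theorem 1.** *Let $k\ge 4$ and $0<q\le\frac12$.*

*(a) If $\kappa<1$, then the following two series converge, and*

$$n\,I(\Delta;Y)\to\sum_{\ell\ge1}d^\ell D_\ell,\qquad D_{\rm KL}(\mathbf P_n\|\mathbf Q_n)\to\sum_{\ell\ge3}\frac{d^\ell}{2\ell}D_\ell .$$

*(b) If $\kappa=1$, then $I(\Delta;Y)\to0$.*

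*(c) If $\kappa>1$, a polynomial time randomized vote among paths outputs $\Delta$ with probability at least $\frac1k\big(1+(1-1/\kappa)^2\big)-o(1)$. Moreover, some test distinguishes $\mathbf P_n$ from $\mathbf Q_n$ with error probability $o(1)$.*

The threshold is therefore $n/(2\lambda^2)$ queries. At or below it, Pinsker's inequality shows that no estimator guesses $\Delta$ with probability above $1/k+o(1)$. Strictly below it the divergence is bounded, so the oracle cannot be reliably told apart from one that ignores the labels.

The two series have a direct meaning. To first order, $d^\ell/n$ is the probability that $x$ and $y$ are at distance $\ell$, and $d^\ell/(2\ell)$ is the expected number of $\ell$-cycles. So a shortest path accounts for the information about $\Delta$, and the short cycles account for the evidence that the labels exist.

Parts (a) and (b) rest on a strong data processing inequality.

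**Theorem 2.** *Let $k\ge4$ and $0<q\le\frac12$. Every distribution $\nu$ on $\mathbb Z_k$ satisfies*

$$D(\mu*\nu)\le\lambda^2D(\nu).$$

*The constant $\lambda^2$ is optimal. The inequality fails for $k=3$, and it fails for $k=4$ whenever $q>\frac12$.*

We also obtain a bound for arbitrary query graphs (Theorem 4) and the reconstruction threshold on arbitrary trees (Corollary 1). The proof of Theorem 1 uses only the symmetry of $\mu$, the value $\mathbb E\,e^{2\pi i\eta/k}=\lambda$, and the inequality of Theorem 2. These properties are preserved by convolution. Theorem 1 thus also holds when the error is a sum of independent steps with parameters $q_i\le\frac12$, with $\lambda$ replaced by the product of their eigenvalues.

**Related work.** Exact recovery has been studied by Chen and Candès [9] and by Larsen, Mitzenmacher and Tsourakakis [17]. Their results concern $\Theta(n\log n)$ non-adaptive queries. Approximate recovery is left open in [17, 21].

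The condition $d\lambda^2>1$ is the Kesten–Stigum bound [16], and its sufficiency is a familiar phenomenon. Our proof of (c) follows the path counting of Massoulié [19] and Hopkins and Steurer [15], and the cycle test of Mossel, Neeman and Sly [22]. The difficulty is necessity. On trees it holds for symmetric and nearly symmetric binary channels [11, 6]. For the three-state and the ferromagnetic four-state Potts channels it was proved at large degrees [28, 23] and recently at all degrees [25, 26]. It fails for Potts channels with five or more states [28]. For $k=2$ and $k=3$ the oracle above is a Potts channel. For $k\ge4$ it is not, and we know of no earlier determination of its threshold.

General methods fall short of it. Information percolation [1, 27] uses the worst case over input distributions. For $k\ge6$ this gives nothing beyond $d<1$, since the differences $0$ and $3$ produce disjoint answers. Gu and Polyanskiy [14], following [11, 12], showed that on trees it suffices to know the entropy contraction factor relative to the stationary distribution. Theorem 2 determines this factor.

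The log-Sobolev constant of the cycle was found by Chen and Sheu [8] for even $k$, and by Frank and Ivanisvili [13] for all $k\ge4$. It immediately gives sharp contraction in continuous time. In discrete time, Miclo's comparison [20] applied to our kernel gives at best the factor $(1+\lambda^2)/2$, and Caputo, Chen, Gu and Polyanskiy [7] show that discrete-time contraction can in general be arbitrarily slower than continuous-time contraction. Finally, Mossel, Sly and Sohn [24] relate weak recovery to contiguity in general planted models. We compute the divergence directly.

## 2 Theoretical Preliminaries

Logarithms are natural, $H$ denotes entropy, and $\omega=e^{2\pi i/k}$. We write $\langle u\rangle$ for the uniform average of $u$, and $\|u\|_r=\langle|u|^r\rangle^{1/r}$. We use the Gibbs variational inequality: for a distribution $\nu$ and a function $\varphi$ on a finite set,

$$\mathbb E_\nu\,\varphi\le D(\nu)+\log\langle e^{\varphi}\rangle. \tag{1}$$

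Put $\gamma_j=1-\cos(2\pi j/k)$ and $\gamma=\gamma_1$. Then $\lambda=1-q\gamma\in[\frac12,1)$. For $u:\mathbb Z_k\to\mathbb R$ let

$$\mathcal E(u)=\langle u^2\rangle-\langle u_ju_{j+1}\rangle=\sum_j\gamma_j|\hat u_j|^2 .$$

Let $T_t$ be the operator that multiplies the Fourier coefficient $\hat u_j$ by $e^{-t\gamma_j}$. The next theorem is the only deep result that we use. Its second statement is the standard hypercontractive form of the first [10].

**Theorem 3** (Frank and Ivanisvili [13, Theorem 1 and Remark (g)]). *For $k\ge4$, we have $\langle u^2\log u^2\rangle-\langle u^2\rangle\log\langle u^2\rangle\le\frac2\gamma\mathcal E(u)$. Consequently, $\|T_tu\|_2\le\|u\|_r$ whenever $1<r\le2$ and $e^{-2\gamma t}\le r-1$.*

We need the following consequence, which is obtained by Beckner's argument [4].

**Lemma 1.** *For $k\ge4$ and $1\le r\le2$, we have $\|u\|_2^2-\frac{2-r}{\gamma}\mathcal E(u)\le\|u\|_r^2$.*

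*Proof.* By continuity assume $r>1$, and choose $t$ with $e^{-2\gamma t}=r-1$. The function $s\mapsto(1-e^{-2st})/s$ is non-increasing, and $\gamma_j\ge\gamma$ for $j\ne0$. By Theorem 3,

$$\|u\|_2^2-\|u\|_r^2\le\sum_{j\ne0}(1-e^{-2t\gamma_j})|\hat u_j|^2\le\frac{1-e^{-2t\gamma}}{\gamma}\,\mathcal E(u)=\frac{2-r}{\gamma}\,\mathcal E(u).\qquad\square$$

## 3 Proposed Method

**Proof strategy.** The argument has four steps.

1. We split one error into two half-steps, and show that each contracts relative entropy by $\lambda$.
2. We bound the information about a label, on any query graph, by a weighted count of walks.
3. We count these walks in $G(n,d/n)$ and isolate the contribution of a shortest path. The case $\kappa=1$ needs a separate argument.
4. For $\kappa>1$ we analyze a vote among all paths of a given logarithmic length.

**Key differences with prior work [21].** There the degree grows with $n$, the paths are nearly edge-disjoint, and the eigenvalue $\lambda$ is used to show that the vote succeeds. Here the degree is constant and the paths overlap. Our main task is to show that the same eigenvalue limits every estimator.

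**Entropy contraction.** Cut each edge $\{j,j+1\}$ of the $k$-cycle into two half-edges: $(j,0)$, attached to $j$, and $(j,1)$, attached to $j+1$. Since $q\le\frac12$, there is $p\in(0,\frac12]$ with $2p(1-p)=q$. Put $\theta=1-2p$, so that $\theta^2=1-2q$. A *switch* replaces a half-edge by the other half of its edge with probability $p$. We define two channels.

- $K_1$ takes a vertex, picks one of its two half-edges uniformly, and applies a switch.
- $K_2$ takes a half-edge, applies a switch, and outputs the attached vertex.

Under $K_1$ followed by $K_2$, a vertex crosses the chosen edge exactly when one of the two switches acts. This has probability $q$. Hence $\mu*\nu=\nu K_1K_2$.

**Lemma 2.** *Every distribution $\nu$ on half-edges satisfies $D(\nu K_2)\le\lambda D(\nu)$.*

*Proof.* By continuity assume that $\nu$ has full support. Let $h=k\cdot\nu K_2$, so that $\langle h\rangle=1$. Define

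$$\varphi(j,0)=(1-p)\log h_j+p\log h_{j+1},\qquad \varphi(j,1)=p\log h_j+(1-p)\log h_{j+1}.$$

Then $D(\nu K_2)=\mathbb E_{\nu K_2}\log h=\mathbb E_\nu\varphi$. By (1), applied to $\varphi/\lambda$, it suffices to prove $\langle e^{\varphi/\lambda}\rangle\le1$. This is the dual formulation of Ahlswede and Gács [2].

Put $u=h^{1/(2\lambda)}$ and $s_j=\log(u_j/u_{j+1})$. Then

$$\langle e^{\varphi/\lambda}\rangle=\tfrac12\big\langle u_j^{1+\theta}u_{j+1}^{1-\theta}+u_j^{1-\theta}u_{j+1}^{1+\theta}\big\rangle=\big\langle u_ju_{j+1}\cosh(\theta s_j)\big\rangle .$$

Comparing power series gives $\cosh(\theta s)\le1-\theta^2+\theta^2\cosh s$, which is Bhatia's inequality between the Heinz and Heron means [5]. Also $u_ju_{j+1}\cosh s_j=(u_j^2+u_{j+1}^2)/2$. Therefore

$$\langle e^{\varphi/\lambda}\rangle\le(1-\theta^2)\langle u_ju_{j+1}\rangle+\theta^2\langle u^2\rangle=\|u\|_2^2-2q\,\mathcal E(u).$$

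Apply Lemma 1 with $r=2\lambda\in[1,2]$. Since $(2-r)/\gamma=2q$, the right-hand side is at most $\|u\|_{2\lambda}^2=\langle h\rangle^{1/\lambda}=1$. $\square$

For $K_1$ we use the fact that the edges of a cycle again form a cycle.

**Lemma 3.** *Every distribution $\nu$ on vertices satisfies $D(\nu K_1)\le\lambda D(\nu)$.*

*Proof.* Let $\bar\nu(j)=(\nu(j)+\nu(j+1))/2$. Consider the distribution that gives mass $\nu(j)/2$ to each of $(j,0)$ and $(j,1)$. Its divergence is $D(\nu)$, and for $q=\frac12$ the channel $K_2$ maps it to a rotation of $\bar\nu$. Lemma 2 with $q=\frac12$ gives

$$D(\bar\nu)\le(1-\gamma/2)\,D(\nu). \tag{2}$$

Now return to general $q$. Before its switch, $K_1$ gives mass $\nu(j)/2$ to $(j,0)$ and mass $\nu(j+1)/2$ to $(j,1)$. This distribution has divergence $D(\nu)$, and its marginal on edges is $\bar\nu$. Given edge $j$, write the probabilities of its two halves as $(1\pm b_j)/2$. The chain rule gives

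$$D(\nu)=D(\bar\nu)+\sum_j\bar\nu(j)\,c(b_j),\qquad c(b)=D\Big(\tfrac{1+b}2,\tfrac{1-b}2\Big)=\sum_{m\ge1}\frac{b^{2m}}{2m(2m-1)} .$$

The switch preserves $\bar\nu$ and multiplies each $b_j$ by $\theta$. Since $c(\theta b)\le\theta^2c(b)$,

$$D(\nu K_1)\le D(\bar\nu)+\theta^2\big(D(\nu)-D(\bar\nu)\big)=2qD(\bar\nu)+(1-2q)D(\nu).$$

By (2), this is at most $(1-q\gamma)D(\nu)$. $\square$

*Proof of Theorem 2.* Lemmas 2 and 3 give the inequality. For $\nu(j)=(1+\epsilon\cos(2\pi j/k))/k$, convolution with $\mu$ replaces $\epsilon$ by $\lambda\epsilon$. So $D(\mu*\nu)/D(\nu)\to\lambda^2$ as $\epsilon\to0$, and the constant is optimal.

For $k=3$, take $\nu=\frac13(1+2\epsilon,1-\epsilon,1-\epsilon)$. Then $D(\nu)=\epsilon^2-\epsilon^3/3+O(\epsilon^4)$. Thus $D(\mu*\nu)-\lambda^2D(\nu)=\lambda^2(1-\lambda)\epsilon^3/3+O(\epsilon^4)$, which is positive for small $\epsilon>0$.

For $k=4$, take a point mass. The same difference equals

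$$(1-q)\log(4-4q)+q\log(2q)-(1-q)^2\log4 .$$

This function is convex in $q$, vanishes at $q=\frac12$, and has derivative $\log 2$ there. So it is positive for $q>\frac12$. $\square$

**A bound for arbitrary query graphs.** For a fixed finite graph $\Gamma$, let $Y_\Gamma$ denote the answers on its edges. For a vertex set $S$, let $g_S$ denote its labels, and put

$$J_\Gamma(x,S)=I\big(g(x);\,g_S,Y_\Gamma\big).$$

The pair $(\Delta,Y_\Gamma)$ is independent of $g(y)$, so $J_\Gamma(x,\{y\})=I(\Delta;Y_\Gamma)$.

Call a walk $x=x_0,\dots,x_\ell$ *terminal for $S$* if it repeats no edge, the vertices $x_0,\dots,x_{\ell-1}$ are distinct and outside $S$, and $x_\ell\in S\cup\{x_0,\dots,x_{\ell-1}\}$. Such a walk stops when it first reaches $S$ or closes a cycle, as in Weitz's self-avoiding walk tree [29]. If $x\in S$, the only terminal walk has length $0$.

**Theorem 4.** *For every $\Gamma$, $x$ and $S$,*

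$$J_\Gamma(x,S)\le\log k\cdot\sum_{w}\lambda^{2|w|},$$

*where $w$ ranges over the walks from $x$ that are terminal for $S$, and $|w|$ is the length of $w$.*

*Proof.* We use induction on the number of edges. If $x\in S$, both sides equal $\log k$. Otherwise let $v_1,\dots,v_m$ be the neighbors of $x$, where possibly $m=0$. Let $\Gamma_i$ be $\Gamma$ without the edges $xv_{i+1},\dots,xv_m$. Since $g(x)$ is independent of $(g_S,Y_{\Gamma_0})$, the chain rule gives

$$J_\Gamma(x,S)=\sum_{i=1}^m I\big(g(x);\tilde f(v_i,x)\mid g_S,Y_{\Gamma_{i-1}}\big).$$

Fix $i$. Let $Z=(g(x),g_S,Y_{\Gamma_{i-1}})$, and let $\nu_Z$ be the conditional law of $g(v_i)$ given $Z$. The error on the edge $v_ix$ is independent of $(g(v_i),Z)$. So given $Z$, the answer $\tilde f(v_i,x)$ is distributed as a shift of $\mu*\nu_Z$. By Theorem 2, the $i$-th term is at most

$$\log k-H(\tilde f(v_i,x)\mid Z)=\mathbb E\,D(\mu*\nu_Z)\le\lambda^2\,\mathbb E\,D(\nu_Z)=\lambda^2J_{\Gamma_{i-1}}(v_i,S\cup\{x\}). \tag{3}$$

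Apply the induction hypothesis to $\Gamma_{i-1}$. Take a walk from $v_i$ in $\Gamma_{i-1}$ that is terminal for $S\cup\{x\}$, and prepend $x$. The result is a walk in $\Gamma$ that is terminal for $S$. All the walks obtained in this way are distinct, which proves the bound. $\square$

Suppose that $x\notin S$, and that the edges of $\Gamma$ on $n$ vertices appear independently with probabilities at most $d/n$. The expected number of terminal walks of length $\ell$ is then at most $(|S|+\ell)d^\ell/n$. If $\kappa<1$, there is thus a constant $C=C(k,\kappa)$ such that

$$\mathbb E\,J_\Gamma(x,S)\le\frac{\log k}{n}\sum_{\ell\ge1}(|S|+\ell)\kappa^\ell\le\frac{C(|S|+1)}n. \tag{4}$$

**Below the threshold.** Let $\eta\sim\mu$ be a fresh error. For a fixed graph $\Gamma$, put $\Delta_0=\Delta$, $\Delta_1=\Delta+\eta$, and $i_j(\Gamma)=I(\Delta_j;Y_\Gamma)$. By data processing, $i_1\le i_0$. Since $G$ is independent of the labels, $I(\Delta;Y)=\mathbb E\,i_0(G)$.

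**Claim 1.** *On a tree, the answers are uniform and independent of the errors and of the label of a root. If the tree contains $x$ and $y$ at distance $\ell$, then $i_j=D_{\ell+j}$.*

*Proof.* The root label and the differences of $g$ across the edges are independent and uniform. They remain so after we add any fixed errors. The difference $\Delta$ is the sum of the answers on the path from $x$ to $y$, minus $\ell$ errors. So given the answers, $\Delta_j$ is distributed as a shift of $\mu^{*(\ell+j)}$. $\square$

**Lemma 4.** *Let $\kappa<1$, let $\rho$ be the distance between $x$ and $y$ in $G$, and put $D_\infty=0$. For $j\in\{0,1\}$, we have $i_j(G)\ge D_{\rho+j}$ and $\mathbb E[i_j(G)-D_{\rho+j}]=o(1/n)$.*

*Proof.* The lower bound follows from Claim 1 by keeping only a shortest path.

For the upper bound, fix an integer $R$. Let $F$ be the subgraph induced by the vertices within distance $R$ of $x$, and let $U=V(F)\cup\{y\}$. Comparison with a binomial branching process gives $\mathbb E|U|^4=O(1)$. Implied constants in this proof may depend on $R$.

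Let $\mathcal B$ be the event that $F$ contains $y$ or a cycle. On $\mathcal B$ there is a walk from $x$ of length at most $2R+1$ that is terminal for $\{y\}$. Hence $\Pr[\mathcal B]=O(1/n)$. Outside $\mathcal B$ every terminal walk is longer than $R$, so Theorem 4 gives

$$\mathbb E[i_j(G)1_{\mathcal B^c}]\le\frac{\log k}{n}\sum_{\ell>R}(\ell+1)\kappa^\ell. \tag{5}$$

It remains to treat $\mathcal B$. Let $G'$ be $G$ without the edges of $F$. For fixed $G$, the pair $(\Delta_j,Y_F)$ is conditionally independent of $Y_{G'}$ given $g_U$. Two applications of the chain rule give

$$i_j(G)\le I(\Delta_j;Y_F)+I(g_U;Y_{G'})\le I(\Delta_j;Y_F)+\sum_{u\in U}J_{G'}(u,U\setminus\{u\}). \tag{6}$$

Given $F$, the edges of $G'$ are independent, each with probability $0$ or $d/n$. By (4), the last sum in (6) has conditional expectation at most $C|U|^2/n$. By Cauchy–Schwarz, its expectation on $\mathcal B$ is at most

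$$\frac Cn\big(\mathbb E|U|^4\big)^{1/2}\Pr[\mathcal B]^{1/2}=O(n^{-3/2}).$$

The term $I(\Delta_j;Y_F)$ is zero if $y\notin F$. It equals $D_{\rho+j}$ if $y\in F$ and $F$ is a tree. In the remaining case $F$ contains both $y$ and a cycle, and the term is at most $\log k$. By symmetry among the $n-1$ choices of $y$, this case has probability at most $\mathbb E[|U|1_{\mathcal B}]/(n-1)=O(n^{-3/2})$.

Thus $\mathbb E[i_j(G)1_{\mathcal B}]\le\mathbb E\,D_{\rho+j}+O(n^{-3/2})$. Add (5), multiply by $n$, and let $n\to\infty$ and then $R\to\infty$. $\square$

*Proof of Theorem 1(a).* The expected number of $x$–$y$ paths of length $\ell$ is at most $d^\ell/n$, and is asymptotic to it for fixed $\ell$. Two distinct $x$–$y$ paths together have at least as many edges as vertices. So the expected number of pairs of such paths of bounded length is $O(n^{-2})$. It follows that $n\Pr[\rho=\ell]\le d^\ell$ and $n\Pr[\rho=\ell]\to d^\ell$.

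Theorem 2 gives $D_\ell\le\lambda^{2\ell}\log k$, so both series converge. Lemma 4 and dominated convergence give the first limit.

The graph $G-xy$ has the law of $G$ conditioned on $\rho\ne1$. The same reasoning therefore gives

$$n\,\mathbb E\,i_1(G-xy)\to\sum_{\ell\ge2}d^\ell D_{\ell+1}. \tag{7}$$

Put $\Phi(\Gamma)=|E(\Gamma)|\log k-H(Y_\Gamma)$, so that $D_{\rm KL}(\mathbf P_n\|\mathbf Q_n)=\mathbb E\,\Phi(G)$. Adding a missing edge $xy$ to $\Gamma$ increases $\Phi$ by $\log k-H(\Delta+\eta\mid Y_\Gamma)=i_1(\Gamma)$. For $G_t\sim G(n,t/n)$, differentiating with respect to each edge probability gives

$$\frac{d}{dt}\,\mathbb E\,\Phi(G_t)=\frac1n\binom n2\,\mathbb E\,i_1(G_t-xy).$$

By (4), this is bounded uniformly in $n$ and in $t\le d$. By (7), with $t$ in place of $d$, it converges to $\frac12\sum_{\ell\ge2}t^\ell D_{\ell+1}$. Integrating over $[0,d]$ gives the second limit. $\square$

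**At the threshold.** When $\kappa=1$ the series in (4) diverges. We use the additional loss that arises because different branches carry overlapping information.

*Proof of Theorem 1(b).* Consider a Galton–Watson tree with Poisson($d$) offspring. Let $I_t$ be the information about the root label $\sigma$ in the first $t$ levels of the tree, the answers on them, and the labels at depth $t$. By the Markov property, $I_t$ is non-increasing.

For fixed $t$, the radius-$t$ ball around $x$ in $G$ converges in law to these $t$ levels, and it misses $y$ with high probability. Revealing all labels at distance at least $t$ from $x$ shows that $\limsup_n I(\Delta;Y)\le I_t$. It suffices to prove $I_t\to0$.

The data defining $I_{t+1}$ consist of the number $N$ of children of the root and one block $Z_i$ for each child. The block includes the answer on the edge to that child. The number $N$ is independent of $\sigma$, and the blocks are i.i.d. given $\sigma$. Put $b_t=I(\sigma;Z_1)$. The computation (3) gives $b_t\le\lambda^2I_t$.

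Mutual information is subadditive over conditionally independent observations, and $I(\sigma;Z_1,Z_2)=2b_t-I(Z_1;Z_2)$. Since $d\lambda^2=1$,

$$I_{t+1}\le d\,b_t-\Pr[N\ge2]\,I(Z_1;Z_2)\le I_t-\Pr[N\ge2]\,I(Z_1;Z_2).$$

As $I_t$ converges, $I(Z_1;Z_2)\to0$.

For $a\in\mathbb Z_k$, let $m_a(Z_i)=\Pr[\sigma=a\mid Z_i]-1/k$ and $\alpha_a=\mathbb E\,m_a(Z_1)^2$. Conditional independence and Cauchy–Schwarz give

$$\mathbb E[m_a(Z_1)m_a(Z_2)]=\mathbb E\big[\mathbb E[m_a(Z_1)\mid\sigma]^2\big]\ge\big(\mathbb E[m_a(Z_1)1_{\sigma=a}]\big)^2=\alpha_a^2 .$$

The left-hand side would vanish if $Z_1$ and $Z_2$ were independent, and $|m_a|\le1$. Pinsker's inequality thus gives $\alpha_a^2\le\sqrt{2I(Z_1;Z_2)}\to0$. Bounding relative entropy by the $\chi^2$-divergence, we get $b_t\le k\sum_a\alpha_a\to0$. Hence $I_{t+1}\le d\,b_t\to0$. $\square$

**An algorithm above the threshold.** For a path $P=(v_0,\dots,v_\ell)$ from $x$ to $y$, let $s(P)=\sum_i\tilde f(v_{i-1},v_i)$. Each path votes for $s(P)$, as in [21]. We round the tally at random instead of taking its plurality.

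> **Algorithm 1** (Path vote for $\kappa>1$).
>
> 1. Set $\ell=\lceil2\log n/\log\kappa\rceil$, $M=(d\lambda)^\ell/n$, and $\beta=(1-1/\kappa)^2$.
> 2. Let $N_a$ be the number of self-avoiding $x$–$y$ paths of length $\ell$ with $s(P)=a$. Put $X=M^{-1}\sum_aN_a\omega^a$.
> 3. Let $z$ be the point of the closed unit disc nearest to $2\beta X$.
> 4. Output $a\in\mathbb Z_k$ with probability $\big(1+\operatorname{Re}(\omega^{-a}z)\big)/k$.

**Lemma 5.** *For every $g$, we have $\mathbb E[\omega^{-\Delta}X]=1-o(1)$ and $\mathbb E|X|^2\le(1+o(1))/\beta$.*

*Proof.* The complete graph has $(1-o(1))n^{\ell-1}$ such paths. Each is present with probability $(d/n)^\ell$, and then $\mathbb E\,\omega^{s(P)-\Delta}=\lambda^\ell$. This gives the mean.

Two paths $P,P'$ that share $r$ edges contribute at most $M^{-2}(d/n)^{2\ell-r}\lambda^{2(\ell-r)}$ in absolute value to $\mathbb E|X|^2$. Hence

$$\mathbb E|X|^2\le\max_P\ n^{-(\ell-1)}\sum_{P'}(n/\kappa)^{r}.$$

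The term $P'=P$ equals $n\kappa^{-\ell}\le1/n$.

For $P'\ne P$, split the shared edges into maximal runs. There is a run of $a\ge0$ edges at $x$, a run of $b\ge0$ edges at $y$, and some number $t\ge0$ of other runs. Each of the other runs is specified by its positions in $P$ and $P'$, its length and its direction, so it has at most $2\ell^3$ choices. The runs determine $r+t$ of the $\ell-1$ inner vertices of $P'$. Since $r\ge a+b$, these terms total at most

$$\sum_{a,b,t\ge0}\kappa^{-a-b}(2\ell^3/n)^t=(1+o(1))/\beta.\qquad\square$$

*Proof of Theorem 1(c).* We have $|z-2\beta X|=(|2\beta X|-1)_+\le\beta^2|X|^2$. By Lemma 5,

$$\mathbb E\operatorname{Re}(\omega^{-\Delta}z)\ge2\beta-\beta-o(1).$$

So Algorithm 1 succeeds with probability at least $(1+\beta)/k-o(1)$.

To run it in polynomial time, we approximate $X$ by color coding [3, 15]. Color the vertices at random with $\ell+1$ colors. A given path receives distinct colors with probability $c=(\ell+1)!/(\ell+1)^{\ell+1}\ge e^{-\ell-1}$. Dynamic programming counts these colorful paths, for each value of $s(P)$, in time $2^\ell\operatorname{poly}(n)$. Dividing the counts by $c$ gives an unbiased estimate of $X$, of modulus at most $\sum_aN_a/(cM)$.

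Since $\mathbb E\sum_aN_a\le\lambda^{-\ell}M$, the average $X'$ over $m$ independent colorings satisfies $\mathbb E|X'-X|\le\lambda^{-\ell}e^{\ell+1}/\sqrt m$. This is $o(1)$ for a polynomial $m$, because $\ell=O(\log n)$. Projection onto the disc is 1-Lipschitz, so using $X'$ changes the success probability by $o(1)$.

For the test, fix a length $L\ge3$. The number $C_L$ of $L$-cycles in $G$ converges in law to Poisson($d^L/(2L)$), and with high probability these cycles are disjoint. Sum $\cos(2\pi s/k)$ over the cycles, where $s$ is the sum of the answers around a cycle. Given such a graph, the terms are independent and bounded by $1$. Their mean is $\lambda^L$ under $\mathbf P_n$ and $0$ under $\mathbf Q_n$. By Chebyshev's inequality, comparing the total with $C_L\lambda^L/2$ errs with conditional probability at most $4/(C_L\lambda^{2L})$. Since $\kappa^L/L\to\infty$, letting $L$ grow slowly makes the error $o(1)$. $\square$

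**Trees.** Let $T$ be an infinite, locally finite tree with root $o$, and let $|v|$ denote the depth of $v$. Its branching number $\operatorname{br}(T)$ is the supremum of those $b$ for which $\inf_S\sum_{v\in S}b^{-|v|}>0$, where $S$ ranges over the finite vertex sets separating $o$ from infinity. Give $o$ a uniform label $\sigma(o)$. Give every other vertex its parent's label plus an independent error. Let $\sigma_t$ denote the labels at depth $t$.

**Corollary 1.** *Let $k\ge4$ and $0<q\le\frac12$. Then $I(\sigma(o);\sigma_t)$ tends to $0$ if $\lambda^2\operatorname{br}(T)<1$, and stays bounded away from $0$ if $\lambda^2\operatorname{br}(T)>1$. When $b\lambda^2=1$, it tends to $0$ on the $b$-ary tree, and in expectation on the Poisson($b$) Galton–Watson tree.*

*Proof.* In the oracle model, subtract from $g(v)$ the answers on the path from $v$ to $o$. By Claim 1, the result is distributed as $\sigma$ and is independent of the answers. Theorem 4 therefore gives $I(\sigma(o);\sigma_S)\le\log k\sum_{v\in S}\lambda^{2|v|}$. The first statement follows by data processing. It also follows from Theorem 2 and [14, Theorem 5]. The critical cases follow from the proof of Theorem 1(b), which applies equally when $N=b$.

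For the second statement we use the weighted vote of [11]. If $\lambda^2\operatorname{br}(T)>1$, there is a unit flow $w$ from $o$ to infinity with $W=\sum_vw(v)^2\lambda^{-2|v|}<\infty$ [18]. Put $X_t=\lambda^{-t}\sum_{|v|=t}w(v)\omega^{\sigma(v)}$. Then $\mathbb E[\omega^{-\sigma(o)}X_t]=1$. Grouping pairs of vertices by their last common ancestor gives $\mathbb E|X_t|^2\le W$. Steps 3 and 4 of Algorithm 1, with $\beta=1/W$, now find $\sigma(o)$ with probability at least $(1+1/W)/k$. $\square$

## 4 Conclusion

For the off-by-one oracle with $k\ge4$, a vote among paths begins to work exactly when any method does, at $n/(2\lambda^2)$ random queries. Below that point, the information in the answers is asymptotically that of one shortest path. Both facts come from the sharp entropy contraction of the lazy walk on the cycle.

Several questions remain. We do not know whether the plain plurality rule, without random rounding, reaches the same threshold. Theorem 4 charges for walks that close a cycle, and it would be interesting to know whether a bound using only $x$–$y$ paths holds on every graph. Finally, it is open which noise laws on $\mathbb Z_k$, beyond convolutions of lazy steps, satisfy the inequality of Theorem 2.
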